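# Return Distribution Matching with Minimal Memory Using Sliced Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov policy can reproduce the expected return of any history-dependent expert under all rewards at once. Reproducing the expert's return *distributions* requires memory, and it has been unclear how much when the reward is only known to lie in a class. We show that the answer is the class's *sliced entropy*, a metric entropy of the set of vector returns, maximized over slicing distributions. The characterization holds for every reward class with a symmetric feature set, up to factors logarithmic in the accuracy $\varepsilon$.

For linear rewards with Euclidean norm bounds, $\Theta(\varepsilon^{-2})$ bits are necessary in high dimension and always sufficient. With $n$ distinct feature vectors in dimension $d$, the worst-case cost is $\widetilde\Theta(\min\{d,\varepsilon^{-2},\varepsilon^{-1}\sqrt{\log n}\})$. For these rewards and known dynamics, we also solve the min–max matching problem of Lazzati and Metelli to additive error $\varepsilon$ in time $2^{\widetilde O(\varepsilon^{-2})}$ times a fixed polynomial. The resulting learner uses the optimal $O(\varepsilon^{-2})$ demonstrations.

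## 1. Introduction

Apprenticeship learning imitates an expert whose reward is an unknown linear combination of known features (Abbeel & Ng, 2004; Syed & Schapire, 2007). It is tractable because every policy has a Markov counterpart with the same expected features (Derman & Strauch, 1966). Expectations, however, do not capture the expert's attitude to risk. Lazzati & Metelli (2026) therefore proposed matching the whole return distribution in Wasserstein distance.

For a known reward, they show that remembering the accumulated reward is enough. For an unknown reward, their learner calls an oracle that optimizes over all history-dependent policies. They observe that their compact policy class may no longer contain a solution, and they leave the efficient approximation of the oracle open. The natural repair is to remember every accumulated feature, but then the number of memory states is exponential in the number of features.

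Debes & Tuytelaars (2026) avoid a similar obstacle in multivariate distributional reinforcement learning by *slicing*. They compare vector returns through one-dimensional projections and show that properties such as convexity under mixtures survive averaging or maximizing over directions. Maximizing gives the stronger guarantees, while averaging is compatible with unbiased stochastic updates.

We apply slicing to the memory of a policy. A candidate reward is a projection direction, so matching under an unknown reward is a max-sliced problem. An averaged version of this problem only requires tracking the return in one seminorm, which a small randomized summary can do. Convexity under mixtures and a minimax argument then recover the maximum without enlarging the summary.

**Contributions.** We introduce the **sliced entropy** of a reward class and prove that it characterizes the memory needed to match return distributions. We evaluate it for the standard classes, and show that bounded memory suffices exactly for the learnable ones. We then give **Sliced Apprenticeship Learning (SAL)**, an approximation scheme for Euclidean linear rewards that is optimal in both memory and demonstrations.

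## 2. Background and Related Works

We consider finite Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$, a random initial state and stage-dependent transitions. A *reward class* is a pair of compact sets $\Phi,\Theta\subset\mathbb R^d$ with $|\langle\theta,\phi\rangle|\le1$ for all $\theta\in\Theta$ and $\phi\in\Phi$.

In an *MDP over* $\Phi$, each triple $(h,s,a)$ carries a feature in $\Phi$. Writing $\phi_h$ for the feature collected at stage $h$, the normalized vector return is

$$
Z=\frac1H\sum_{h=1}^H\phi_h\ \in\ K:=\operatorname{conv}\Phi .
$$

The return under reward $\theta$ is $\langle\theta,Z\rangle$. We write $\mu^\pi$ for the law of $Z$ under a policy $\pi$, which may be randomized and history-dependent, and $\mu^E$ for its law under the expert.

A *controller with $m$ bits* has at most $2^m$ memory states. It draws its action and its next memory state as a function of the stage, the current state and the current memory state. A *mixture* selects one of finitely many controllers at random before the episode. This choice carries no information about the history, and we do not count it as memory. Our lower bounds also allow it for free.

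**Special cases.**

1. **Known reward:** $d=1$ and $\Theta=\{1\}$.
2. **A list of $d$ rewards:** $\Phi=[-1,1]^d$ and $\Theta=\{e_1,\dots,e_d\}$.
3. **Euclidean linear rewards:** $\Theta$ is the Euclidean unit ball $\mathbb B^d$, and $\Phi\subseteq\mathbb B^d$.
4. **All bounded rewards on $n$ labels:** $\Phi=\{\pm e_1,\dots,\pm e_n\}$ and $\Theta=[-1,1]^n$. One label per triple gives the tabular setting.

### 2.1 Related works

**State augmentation.** Remembering the accumulated reward is standard in risk-sensitive control (Bäuerle & Ott, 2011). The known-reward policies of Lazzati & Metelli (2026) use $O(\log(H/\varepsilon))$ bits, and those authors also consider extensions to finite and linear reward classes. Discretizing a $d$-dimensional running sum, as Peng et al. (2025) do for multi-objective planning, takes a number of bits at least linear in $d$. Li et al. (2026) study memory for imitation under partial observability. Our environments are fully observed.

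**Slicing.** Sliced and max-sliced distances are due to Rabin et al. (2011) and Deshpande et al. (2019). Optimization over slicing distributions appears in Nguyen et al. (2021), and a matrix version appears in Paty & Cuturi (2019).

**Sketching.** A single unit vector can be encoded with $O(\varepsilon^{-2})$ bits so that a given inner product can be estimated to within $\varepsilon$ (Kremer et al., 1999; Alon & Klartag, 2017). This is the one-shot analogue of our Euclidean bound. Kremer et al. also relate one-way communication to VC dimension. Our constructions borrow merge-and-reduce (Bentley & Saxe, 1980), Maurey's sampling argument (Pisier, 1981), Hedge (Freund & Schapire, 1997), and the online PCA update of Boutsidis et al. (2015).

*Synthesis.* These works leave three gaps: **(1)** a policy class for unknown rewards whose size does not grow exponentially with $d$, **(2)** a lower bound saying when such a class exists, and **(3)** an efficient way to optimize over it.

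## 3. SAL: Apprenticeship Learning via Sliced Summaries

### 3.1 Sliced divergences and sliced entropy

Let $\theta_\#\mu$ be the law of $\langle\theta,Z\rangle$ for $Z\sim\mu$. For a probability measure $\lambda$ on $\Theta$, define

$$
\mathbf{SW}_\lambda(\mu,\nu)=\int \mathbf W_1(\theta_\#\mu,\theta_\#\nu)\,d\lambda(\theta),
\qquad
\mathbf{MSW}(\mu,\nu)=\max_{\theta\in\Theta}\mathbf W_1(\theta_\#\mu,\theta_\#\nu).
$$

Thus $\mathbf{MSW}(\mu^\pi,\mu^E)$ is the worst matching error over the reward class. Between point masses, $\mathbf{SW}_\lambda$ is given by the seminorm

$$
\|z\|_\lambda=\int|\langle\theta,z\rangle|\,d\lambda(\theta).
$$

Let $\mathcal N_\lambda(\varepsilon)$ be the least number of closed $\|\cdot\|_\lambda$-balls of radius $\varepsilon$, centered in $K$, that cover $K$. The **sliced entropy** is

$$
\mathsf E(\varepsilon)=\sup_\lambda\ \log_2\mathcal N_\lambda(\varepsilon).
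$$

The cover may depend on $\lambda$, and this matters. For Euclidean rewards, a single cover that works for every direction has size exponential in $d$, whereas $\mathsf E(\varepsilon)=O(\varepsilon^{-2})$.

### 3.2 Sliced summaries

A *summary* is a finite-state machine that reads $\phi_h$ after each action and updates its state with fresh randomness. Its final state determines an estimate $\widehat Z$. We use one condition.

**(Tr)** *Tracking with error $\delta$ for $\lambda$:* $\ \mathbb E\|\widehat Z-Z\|_\lambda\le\delta$ under every policy, including policies that observe the summary.

The last clause is needed because the imitator's actions depend on its own past rounding errors. Appendix A constructs two summaries. The *carry summary* works for every reward class. The *lattice summary* is specific to the Euclidean case and depends on $\lambda$ only through $\int\theta\theta^\top d\lambda$.

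### 3.3 Problem setting and algorithmic approach

Consider Euclidean linear rewards and known dynamics. Given a target law $\nu$ with $N$ atoms in $\mathbb B^d$, such as the empirical law of the demonstrated returns, we wish to solve

$$
\min_\pi\ \mathbf{MSW}(\mu^\pi,\nu)\tag{1}
$$

over all history-dependent policies. This is the oracle problem of Lazzati & Metelli (2026) for this reward class.

**Algorithmic approach.** SAL maintains a distribution over one-dimensional tests and responds to it with a small controller. A net of $\mathbb B^d$ would give too many tests. Instead, each test specifies coordinates in a short orthonormal list that is discovered during the run.

Set $\eta=\varepsilon/15$ and $k=\lfloor2/\eta^2\rfloor$. Let $\mathcal U\subset\mathbb B^k$ be an $\eta$-net of size at most $(3/\eta)^k$. Let $\mathcal G$ be a set of $2^{O(1/\eta)}$ one-Lipschitz functions $\mathbb R\to[-1,1]$ that approximates, within $\eta$ on $[-1,1]$, every one-Lipschitz function vanishing at zero. The tests are the pairs $(\alpha,f)\in\mathcal U\times\mathcal G$. Set $T=\lceil18\eta^{-2}\ln(|\mathcal U||\mathcal G|)\rceil$.

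> **Algorithm 1: Sliced Apprenticeship Learning**
>
> Start with an empty orthonormal list $(u_i)$, the $d\times d$ matrix $R=0$, and the uniform distribution $p_1$ on tests. For $t=1,\dots,T$:
>
> 1. **Choose slices.** Let $\theta_t(\alpha)=\sum_i\alpha_iu_i$, summing over the current list, and let $Q_t$ project onto the orthogonal complement of that list. Put
> $$U_t(z)=\mathbb E_{p_t}f(\langle\theta_t(\alpha),z\rangle),\qquad M_t=\mathbb E_{p_t}\theta_t(\alpha)\theta_t(\alpha)^\top.$$
> 2. **Plan.** Augment the MDP with the lattice summary for $(M_t,\eta)$. Find a controller $\pi_t$ minimizing $\mathbb E\,U_t(\widehat Z)$ by dynamic programming.
> 3. **Reweight.** Compute, to within $\eta$, the payoffs
> $$g_t(\alpha,f)=\int f(\langle\theta_t(\alpha),z\rangle)\,d(\mu^{\pi_t}-\nu)(z),$$
> and obtain $p_{t+1}$ by a Hedge update.
> 4. **Extend the list.** Let $\Sigma_t=\int zz^\top d(\mu^{\pi_t}+\nu)(z)$. Add $Q_t\Sigma_tQ_t$ to $R$ and diagonalize $R$. For each eigenpair $(\sigma,u)$ with $\sigma\ge\eta^2T$, append $u$ to the list and subtract $\sigma uu^\top$ from $R$.
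>
> **Output** the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_T$.

## 4. Theoretical results

**Definition 1 (Memory cost).** $\mathsf{Mem}(\varepsilon)$ is the least $m$ such that, for every MDP over $\Phi$ and every expert, some mixture $\pi$ of $m$-bit controllers satisfies $\mathbf{MSW}(\mu^\pi,\mu^E)\le\varepsilon$.

**Standing notation.** Throughout, $\varepsilon\in(0,1)$, and asymptotic statements assume that $\varepsilon$ is below a universal constant. A tilde hides powers of $\log(1/\varepsilon)$ and nothing else.

We address three questions.

1. **Memory:** Which property of a reward class determines $\mathsf{Mem}(\varepsilon)$?
2. **Instantiations:** What is its value for the standard classes?
3. **Computation:** Can a small imitator be found quickly from few demonstrations?

### 4.1 Memory

The proofs for this subsection are in Appendix B.

**Theorem 1 (Sliced entropy characterizes memory).** *Let $B=\lfloor64/\varepsilon^2\rfloor+1$ and $\ell=\lfloor\log_2(2B)\rfloor+1$, so that $\ell=O(\log(2/\varepsilon))$. For every reward class,*

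$$
\mathsf{Mem}(\varepsilon)\ \le\ \ell\,\Big(\mathsf E\big(\tfrac{\varepsilon}{8\ell}\big)+1\Big).
$$

*If $\Phi=-\Phi$, then also*

$$
\mathsf{Mem}(\varepsilon)\ \ge\ \mathsf E(8\varepsilon)-1 .
$$

Neither bound involves the horizon or the number of states. The theorem has a qualitative consequence for nonparametric classes.

**Corollary 1 (Bounded memory is equivalent to learnability).** *Let $\mathcal R$ be a class of functions $\mathcal X\to[-1,1]$. Consider finite MDPs in which each triple is labeled by a point $x\in\mathcal X$ and a sign, and earns $\pm r(x)$ under $r\in\mathcal R$. The memory cost is bounded over all such MDPs, for every $\varepsilon>0$, if and only if $\mathcal R$ has finite fat-shattering dimension at every scale.*

This is the condition that characterizes distribution-free learnability of $\mathcal R$ (Alon et al., 1997).

### 4.2 Instantiations

**Theorem 2 (Memory cost of the standard classes).** *The memory cost is as follows.*

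| | Reward class | $\mathsf{Mem}(\varepsilon)$ |
|---|---|---|
| (i) | Euclidean, $\Phi=\mathbb B^d$, $d\ge\varepsilon^{-2}$ | $\Theta(\varepsilon^{-2})$ |
| (ii) | Euclidean, worst $\Phi\subset\mathbb B^d$ with at most $n$ points, $n\ge\varepsilon^{-2}$ | $\widetilde\Theta\big(\min\{d,\ \varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\log n}\}\big)$ |
| (iii) | All bounded rewards on $n\ge\varepsilon^{-4}$ labels | $\Theta(\varepsilon^{-2}\log n)$ |
| (iv) | A list of $d$ rewards | $\widetilde\Theta(d)$ |

*Moreover, for the features in (iii), matching the law of $Z$ in the unsliced Euclidean $\mathbf W_1$ distance requires $\Omega(\varepsilon^{-2}\log n)$ bits.*

The proof is in Appendix C. The last statement shows that slicing is essential to (i). No dimension-free memory can reproduce the joint law of the features in Wasserstein distance, but $O(\varepsilon^{-2})$ bits reproduce all of its projections.

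### 4.3 Computation and sample complexity

We count arithmetic operations and treat eigendecomposition as an exact operation of polynomial cost. The proofs for this subsection are in Appendix D.

**Theorem 3 (Guarantee for SAL).** *For Euclidean linear rewards and any target $\nu$ with $N$ atoms in $\mathbb B^d$, Algorithm 1 returns a policy with*

$$
\mathbf{MSW}(\mu^{\widehat\pi},\nu)\le\min_\pi\mathbf{MSW}(\mu^\pi,\nu)+\varepsilon .
$$

*It takes $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\operatorname{poly}(S,A,H,d,N)$ operations, where the degree of the polynomial does not depend on $\varepsilon$. The policy uses $O(\varepsilon^{-2})$ bits, even if its mixture index is counted.*

**Corollary 2 (Optimal number of demonstrations).** *If $\nu$ is the empirical law of $N$ independent expert returns, then $\mathbb E\,\mathbf{MSW}(\mu^{\widehat\pi},\mu^E)\le\varepsilon+O(N^{-1/2})$. Every learner has worst-case expected error $\Omega(N^{-1/2})$.*

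To assess the running time, we use an exponential form of the random 3-XOR conjectures of Feige (2002) and Alekhnovich (2003). It is unproved, and only the next proposition relies on it.

A *planted sample* consists of uniform indices $i_1,i_2,i_3\in[q]$ and the label $y_1(i_1)y_2(i_2)y_3(i_3)$, flipped with probability $1/4$. The signs $y_j(i)$ are uniform, hidden, and shared by all samples.

**(X)** For each constant $C$ there is $c>0$ such that no algorithm running in time $2^{cq}$ distinguishes $Cq$ planted samples from uniformly labeled ones with advantage $1/2$ for all large $q$.

**Proposition 1 (Conditional limits).** *Assume* **(X)**. *Consider learners that know the dynamics and reach error $\varepsilon$ with probability $2/3$, and count the time needed both to learn and to execute the policy.*

1. *For Euclidean linear rewards, no learner uses $O(\varepsilon^{-2})$ demonstrations and time $2^{o(\varepsilon^{-2})}\operatorname{poly}(S,A,H,d)$.*
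2. *For all bounded rewards, no learner uses $O(S)$ demonstrations and time $2^{o(S)}$, even with $A=2$, $H=4$ and $\varepsilon=1/16$.*

Under **(X)**, the exponent in Theorem 3 is therefore optimal up to its logarithm. The combination of efficiency and sample optimality also fails for arbitrary bounded rewards.

## 5. Discussion and open question

The two bounds in Theorem 1 differ by a logarithmic factor in the number of bits and another in the scale. Both come from the depth of the carry summary. Cases (i) and (iii) of Theorem 2 avoid them through unbiased rounding. We do not know whether this is always possible: is $\mathsf{Mem}(\varepsilon)=O(\mathsf E(c\varepsilon)+1)$ for a universal $c>0$ and every reward class?

## 6. Conclusion

The memory needed to imitate an expert's return distributions is governed by the hardest distribution of slices. For Euclidean linear rewards, this removes the exponential dependence on the number of features from both the policy and the computation of that policy.

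## Appendix overview

**Base summaries** (Appendix A) constructs the two machines that satisfy **(Tr)**. **Memory** (Appendix B) lifts them to max slicing and proves the general lower bound. **Instantiations** (Appendix C) evaluates both bounds. **Computation** (Appendix D) analyzes SAL and proves its conditional limits.

## A. Base summaries

Both summaries draw their randomness at stage $h$ after $\phi_h$ is determined. Their sampling and unbiased rounding errors are therefore martingale differences under every policy, including one that observes the summary.

**Lemma A.1 (Carry summary).** *Fix $\lambda$, an integer $B\ge1$ and $\eta>0$, and put $\ell=\lfloor\log_2(2B)\rfloor+1$. Some summary with at most $(\mathcal N_\lambda(\eta)+1)^\ell$ states satisfies* **(Tr)** *with error*

$$
\boxed{\ \delta=2B^{-1/2}+2\ell\eta .\ }
$$

*If $\Phi$ is finite, some summary with at most $(|\Phi|+1)^{2B}$ states has error $2B^{-1/2}$.*

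*Proof.* **Step 1: Subsample.** Let $b=\min(B,H)$ and $p=b/H$. Select $\phi_h$ when an independent Bernoulli$(p)$ variable $\xi_h$ equals one, and put $Y=b^{-1}\sum_h\xi_h\phi_h$. Then $Y-Z=b^{-1}\sum_h(\xi_h-p)\phi_h$. For every $\theta\in\Theta$,

$$
\mathbb E\langle\theta,Y-Z\rangle^2\le\frac{1-p}{b}\le\frac1B,
$$

because either $p=1$ or $b=B$. Hence $\mathbb E\|Y-Z\|_\lambda\le B^{-1/2}$.

Keep only the first $2b$ selected features. Every feature has seminorm at most one, so this changes $Y$ by at most $b^{-1}|\sum_h\xi_h-b|$. The expectation of this quantity is at most $B^{-1/2}$. Storing the kept features verbatim proves the second claim.

**Step 2: Merge.** Let $\mathcal C\subset K$ be an optimal $\eta$-cover, and let $\operatorname{rd}$ map each point of $K$ to a nearest point of $\mathcal C$. Use registers $0,\dots,\ell-1$, each either empty or holding a point of $\mathcal C$.

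A kept feature $\phi$ sends $\operatorname{rd}(\phi)$ to register $0$. A point $c$ that arrives at an empty register stays there. If the register already holds $c'$, it is emptied and $\operatorname{rd}((c+c')/2)$ is sent to the next register. The midpoint lies in $K$ by convexity. The occupied registers spell the number of kept features in binary, so $\ell$ registers suffice and no separate counter is needed.

**Step 3: Decode.** By induction on $j$, the point $c_j$ in register $j$ is within $(j+1)\eta$ of the mean of the $2^j$ features it represents. Output $\widehat Z=b^{-1}\sum_j2^jc_j$, summing over occupied registers. At most $2b$ features are represented, so merging adds error at most $2\ell\eta$. ∎

For a positive semidefinite matrix $M$, write $\|z\|_M=(z^\top Mz)^{1/2}$. If $\Theta=\mathbb B^d$ and $M=\int\theta\theta^\top d\lambda$, then $\operatorname{tr}M\le1$ and $\|z\|_\lambda\le\|z\|_M$.

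**Lemma A.2 (Lattice summary).** *Let $\Phi\subseteq\mathbb B^d$, let $M$ be positive semidefinite with $\operatorname{tr}M\le1$, and let $\eta\in(0,1]$. Some summary with at most $e^{4/\eta^2}+1$ states satisfies, under every policy,*

$$
\boxed{\ \mathbb E\|\widehat Z-Z\|_M\le3\eta .\ }
$$

*Proof.* **Step 1: Construction.** Work in an orthonormal eigenbasis of $M$, with eigenvalues $\sigma_i$. Let $I=\{i:\sigma_i\ge\eta^2\}$, so that $|I|\le\eta^{-2}$. For $i\in I$, use the mesh $\kappa_i=\eta^3/\sigma_i\le\eta$.

At stage $h$, round each $\Delta_{h,i}=\phi_{h,i}/H$ with $i\in I$ to one of the two adjacent multiples of $\kappa_i$, independently and without bias. Call the result $\widehat\Delta_{h,i}$. Rounding never reverses the sign, so conditionally on the past,

$$
\mathbb E|\widehat\Delta_{h,i}|=|\Delta_{h,i}|,
\qquad
\operatorname{Var}|\widehat\Delta_{h,i}|=\operatorname{Var}\widehat\Delta_{h,i}\le\kappa_i|\Delta_{h,i}| .
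$$

By Cauchy–Schwarz, on every trajectory,

$$
\sum_h\sum_{i\in I}|\Delta_{h,i}|\le\sqrt{|I|}\le1/\eta .\tag{2}
$$

The summary stores the running sum of the rounded increments, with zero coordinates outside $I$, and outputs it. If the $\ell_1$ norm of this sum ever exceeds $2/\eta$, the summary moves permanently to a failure state that outputs $0$.

**Step 2: Error.** Let $Y$ be the final rounded sum, with rounding continued after a failure for the purpose of analysis. By (2),

$$
\mathbb E\|Y-Z\|_M^2\le\mathbb E\sum_h\sum_{i\in I}\sigma_i\kappa_i|\Delta_{h,i}|+\mathbb E\sum_{i\notin I}\sigma_iZ_i^2\le2\eta^2 .
$$

A failure implies $\sum_{h,i}(|\widehat\Delta_{h,i}|-|\Delta_{h,i}|)>1/\eta$. This martingale has variance at most $\eta\cdot(1/\eta)=1$, so failure has probability at most $\eta^2$. On failure, the error is $\|Z\|_M\le1$. The expected error is thus at most $\sqrt2\,\eta+\eta^2\le3\eta$.

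**Step 3: Number of states.** Bound the indicator of $\|y\|_1\le2/\eta$ by $\exp(2/\eta^2-\|y\|_1/\eta)$ and sum over the lattice. The number of non-failure states is at most

$$
e^{2/\eta^2}\prod_{i\in I}\sum_{j\in\mathbb Z}e^{-|j|\kappa_i/\eta}
\le e^{2/\eta^2}\prod_{i\in I}\Big(1+\frac{2\sigma_i}{\eta^2}\Big)\le e^{4/\eta^2}.\qquad∎
$$

## B. Memory

### B.1 From averaged slicing to max slicing

**Lemma B.1 (Tracking lifts to max-sliced matching).** *Suppose that for every $\lambda$ some summary with at most $2^m$ states satisfies* **(Tr)** *with error $\delta$. Then, for every expert and every $\varepsilon>2\delta$, some mixture $\pi$ of $m$-bit controllers has $\mathbf{MSW}(\mu^\pi,\mu^E)\le\varepsilon$.*

*Proof.* **Step 1: A fixed slicing distribution.** Run the summary for $\lambda$ alongside the expert, and let $w_h$ be its state before stage $h$. Define a controller $\pi_\lambda$ that updates the same summary and acts according to

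$$
\pi_\lambda(a\mid h,s,w)=\mathbb P^E(a_h=a\mid s_h=s,\ w_h=w),
$$

with an arbitrary choice on null events.

In both processes, $(s_{h+1},w_{h+1})$ is drawn from $(s_h,w_h,a_h)$ through the same kernel. By induction, $(s_h,w_h,a_h)$ has the same law under both. This is the Derman–Strauch argument. In particular, $\widehat Z$ has the same law under both.

On each slice, apply the triangle inequality through this common law, and then integrate over $\lambda$:

$$
\mathbf{SW}_\lambda(\mu^{\pi_\lambda},\mu^E)\le\mathbb E^{\pi_\lambda}\|\widehat Z-Z\|_\lambda+\mathbb E^{E}\|\widehat Z-Z\|_\lambda\le2\delta .
$$

**Step 2: Exchange the quantifiers.** For a finitely supported distribution $\rho$ on $m$-bit controllers, let

$$
F(\rho,\lambda)=\int\mathbf{SW}_\lambda(\mu^\pi,\mu^E)\,d\rho(\pi).
$$

This function is affine in each argument and weakly continuous in $\lambda$, which ranges over a compact convex set. The minimax theorem (Fan, 1953) gives

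$$
\inf_\rho\max_\lambda F(\rho,\lambda)=\max_\lambda\inf_\rho F(\rho,\lambda)\le2\delta .
$$

Choose $\rho$ with $\max_\lambda F(\rho,\lambda)\le\varepsilon$.

**Step 3: Mixture convexity.** For every $\theta$, convexity of $\mathbf W_1$ gives

$$
\mathbf W_1\Big(\theta_\#\!\int\mu^\pi d\rho,\ \theta_\#\mu^E\Big)\le\int\mathbf W_1(\theta_\#\mu^\pi,\theta_\#\mu^E)\,d\rho\le\varepsilon .
$$

The last inequality takes $\lambda$ to be the point mass at $\theta$. ∎

### B.2 Lower bound

**Lemma B.2 (Cancellation task).** *Let $\Phi=-\Phi$. Suppose that an uncontrolled finite Markov chain emits features $\phi_1,\dots,\phi_L\in\Phi$ whose mean $z$ satisfies, for some $\lambda$,*

$$
\sup_{c\in\mathbb R^d}\mathbb P(\|z-c\|_\lambda\le4\varepsilon)\le\beta .
$$

*Then*

$$
\boxed{\ \mathsf{Mem}(\varepsilon)\ge\log_2(1/\beta)-1 .\ }
$$

*Proof.* **Step 1: The instance.** Take $H=2L$. The first $L$ stages run the chain. The state then resets to a fixed value and stays there. At stage $L+h$, the action selects the negative of any possible value of $\phi_h$ as the feature. The expert selects $-\phi_h$, so $\mu^E$ is the point mass at zero.

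**Step 2: An imitator must cancel.** Write $-z'$ for an imitator's mean feature over the second half, so that $Z=(z-z')/2$. Error at most $\varepsilon$ means that $\mathbb E|\langle\theta,Z\rangle|\le\varepsilon$ for every $\theta$. Hence $\mathbb E\|z-z'\|_\lambda\le2\varepsilon$, and Markov's inequality gives $\mathbb P(\|z-z'\|_\lambda\le4\varepsilon)\ge1/2$.

**Step 3: Count memory states.** Fix an $m$-bit controller. Given its memory state $w$ at stage $L+1$, the vector $z'$ is independent of $z$, with some law $q_w$. Therefore

$$
\mathbb P(\|z-z'\|_\lambda\le4\varepsilon)\le\sum_w\int\mathbb P(\|z-c\|_\lambda\le4\varepsilon)\,dq_w(c)\le2^m\beta .
$$

Averaging gives the same bound for mixtures. Thus $2^m\beta\ge1/2$. ∎

### B.3 Proof of Theorem 1

For the upper bound, apply Lemma A.1 with $\eta=\varepsilon/(8\ell)$. Then $2\delta=4B^{-1/2}+\varepsilon/2<\varepsilon$, and the summary has at most $2^{\ell(\mathsf E(\eta)+1)}$ states. Lemma B.1 gives the claim.

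For the lower bound, fix $\lambda$. A maximal subset of $K$ with pairwise distances greater than $8\varepsilon$ is an $8\varepsilon$-cover, so it has $J\ge\mathcal N_\lambda(8\varepsilon)$ points. Perturb these points into convex combinations of $\Phi$ with rational weights, preserving the strict separation. For a common denominator $L$, each point is now the mean of $L$ features.

Let the chain draw one of the $J$ points uniformly, hold its index in the state, and emit its $L$ features. A ball of radius $4\varepsilon$ contains at most one of the points, so Lemma B.2 applies with $\beta=1/J$. Take the supremum over $\lambda$. ∎

### B.4 Proof of Corollary 1

For a finite set $X\subseteq\mathcal X$, take $\Phi=\{\pm e_x:x\in X\}$, and let $\Theta$ be the closure of the restriction of $\mathcal R$ to $X$. By Theorem 1, memory is bounded at every accuracy exactly when $\mathsf E^*(\varepsilon):=\sup_X\mathsf E(\varepsilon)$ is finite for every $\varepsilon$.

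Define $\mathsf D(\varepsilon)$ in the same way as $\mathsf E^*(\varepsilon)$, but covering $\Phi$ instead of $K$. Then

$$
\mathsf D(2\varepsilon)\le\mathsf E^*(\varepsilon),
\qquad
\mathsf E^*(2\varepsilon)\le\lceil\varepsilon^{-2}\rceil\,\mathsf D(\varepsilon).
$$

The first inequality follows from $\Phi\subseteq K$. For the second, write a point of $K$ as the mean of a distribution on $\Phi$. The average of $\lceil\varepsilon^{-2}\rceil$ independent draws has variance at most $\varepsilon^2$ on every slice, so some such average is within $\varepsilon$ of the point. Now round each draw to an $\varepsilon$-cover of $\Phi$.

Apart from the signs, $\mathsf D$ is the uniform $L_1$ entropy of the dual class $\{r\mapsto r(x):x\in\mathcal X\}$. Two published facts about uniformly bounded classes finish the proof:

- Uniform $L_1$ entropy is finite at every scale if and only if fat-shattering dimension is finite at every scale (Mendelson & Vershynin, 2003).
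- A class has finite fat-shattering dimension at every scale if and only if its dual does (Kleer & Simon, 2023). ∎

## C. Instantiations

This appendix proves Theorem 2.

### C.1 Euclidean linear rewards

**Upper bounds.** Lemma A.2 with $\eta=\varepsilon/7$, followed by Lemma B.1, gives $\mathsf{Mem}(\varepsilon)=O(\varepsilon^{-2})$. The volumetric bound gives $\mathsf E(\varepsilon)\le d\log_2(3/\varepsilon)$. By Theorem 1, it remains to prove that

$$
\mathsf E(\varepsilon)=O\big(\varepsilon^{-1}\sqrt{\ln n}\big)\qquad\text{whenever }|\Phi|\le n,\ n\ge2 .\tag{3}
$$

Apply Lemma A.2 with $H=1$ and feature set $\mathbb B^d$. It shows that every point of $\mathbb B^d$ lies within $\|\cdot\|_\lambda$-distance $3\eta$ of one of $e^{4/\eta^2}+1$ fixed points. After rescaling, any Euclidean ball of radius $r$ is covered by $\exp(O(1+r^2/\varepsilon^2))$ seminorm balls of radius $\varepsilon/2$. Moving centers into $K$ at most doubles this radius. Taking $r=1$ proves (3) when $\varepsilon\sqrt{\ln n}>1$.

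Otherwise, put $r^2=\varepsilon\sqrt{\ln n}\le1$. By Maurey's sampling argument, the averages of $\lceil r^{-2}\rceil$ elements of $\Phi$ form a Euclidean $r$-cover of $K$. Covering each of its balls as above gives

$$
\mathsf E(\varepsilon)=O\Big(\frac{\ln n}{r^2}+1+\frac{r^2}{\varepsilon^2}\Big)=O\big(\varepsilon^{-1}\sqrt{\ln n}\big).
$$

**Lower bounds.** Take positive integers $b,L$ with $Lb\le d$ and $16\varepsilon L\sqrt b\le1$. Split the first $Lb$ coordinates into $L$ blocks of size $b$. At stage $h$, the chain emits an independent uniform vector with entries $\pm1/\sqrt b$ on block $h$ and zeros elsewhere. These $L2^b$ unit vectors form a symmetric set.

On the first $Lb$ coordinates, the mean $z$ has independent uniform entries $\pm1/(L\sqrt b)$. Let $\lambda$ be uniform on the corresponding coordinate vectors. If $\|z-c\|_\lambda\le4\varepsilon$, then the signs of $z$ and $c$ disagree on at most a quarter of these coordinates. By Hoeffding's inequality, this has probability at most $e^{-Lb/8}$. Lemma B.2 gives

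$$
\mathsf{Mem}(\varepsilon)\ge Lb/8-1 .
$$

For (i), take $L=1$ and $b=\lfloor(16\varepsilon)^{-2}\rfloor$. For (ii), take

$$
b=\Big\lfloor\min\big\{d,\ (16\varepsilon)^{-2},\ \tfrac12\log_2n\big\}\Big\rfloor,
\qquad
L=\Big\lfloor\min\big\{d/b,\ (16\varepsilon\sqrt b)^{-1}\big\}\Big\rfloor .
$$

Then $L2^b\le\sqrt n/\varepsilon\le n$ and $Lb\ge\frac12\min\{d,\sqrt b/(16\varepsilon)\}$. Since $\sqrt d/\varepsilon\ge\min\{d,\varepsilon^{-2}\}$, we obtain

$$
Lb=\Omega\big(\min\{d,\ \varepsilon^{-2},\ \varepsilon^{-1}\sqrt{\log n}\}\big).
$$

The additive $-1$ matters only when this minimum is bounded. In that case, Theorem 1 with $\Phi=\{\pm e_1\}$ gives $\mathsf{Mem}(\varepsilon)\ge1$ for small $\varepsilon$. ∎

### C.2 All bounded rewards

The upper bound follows from the second claim of Lemma A.1 and Lemma B.1.

For the lower bound, let $L=\lfloor1/(128\varepsilon^2)\rfloor$ and $q=\lfloor n/L\rfloor\ge\sqrt n\ge16$. Give each of the $L$ stages its own $q$ labels, and emit a uniform one independently at each stage. Let $\lambda$ be uniform on $\{-1,1\}^n$. Khintchine's inequality gives

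$$
\|v\|_2/\sqrt2\le\|v\|_\lambda\le\|v\|_2 .
$$

Two outcomes that differ at $D$ stages therefore have means at distance at least $\sqrt D/L$. If both lie in one ball of radius $4\varepsilon$, then $D\le64\varepsilon^2L^2\le L/2$. The probability of agreeing with a fixed outcome on at least half of the stages is at most $2^Lq^{-L/2}\le q^{-L/4}$. Lemma B.2 gives

$$
\mathsf{Mem}(\varepsilon)\ge\frac L4\log_2q-1=\Omega(\varepsilon^{-2}\log n).
$$

The proof of Lemma B.2 uses the imitator's accuracy only through $\mathbb E\|Z\|_\lambda\le\varepsilon$. Here this also follows from $\mathbf W_1(\mu^\pi,\mu^E)=\mathbb E\|Z\|_2\le\varepsilon$. This proves the statement about the unsliced distance. ∎

### C.3 A list of rewards

A grid gives $\mathsf E(\varepsilon)\le d\log_2\lceil1/\varepsilon\rceil$. For uniform $\lambda$, a seminorm ball of radius $\varepsilon$ has volume $(2\varepsilon d)^d/d!\le(2e\varepsilon)^d$, while $K$ has volume $2^d$. Hence $\mathsf E(\varepsilon)\ge d\log_2(1/(e\varepsilon))$. Apply Theorem 1. ∎

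## D. Computation

### D.1 Proof of Theorem 3

**Step 1: The list stays short.** At the start of each round, $R$ is positive semidefinite, annihilates the listed vectors, and has operator norm below $\eta^2T$. A round adds a positive semidefinite matrix of trace at most $2$ that also annihilates the listed vectors. The list therefore stays orthonormal, and every removed eigenvalue $\sigma_i$ lies in $[\eta^2T,\ \eta^2T+2]$. The total trace added is at most $2T$, so the list never has more than $k$ vectors.

**Step 2: Unlisted directions matter little.** At termination,

$$
\sum_{t=1}^TQ_t\Sigma_tQ_t=R+\sum_i\sigma_iu_iu_i^\top .
$$

The summands on the right have mutually orthogonal ranges. The operator norm of the sum is thus at most $\eta^2T+2\le2\eta^2T$. Each measure $\mu^{\pi_t}+\nu$ has mass $2$, so Cauchy–Schwarz gives, for every $\theta\in\mathbb B^d$,

$$
\frac1T\sum_t\int|\langle Q_t\theta,z\rangle|\,d(\mu^{\pi_t}+\nu)(z)
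\le\Big(\frac2T\sum_t\theta^\top Q_t\Sigma_tQ_t\theta\Big)^{1/2}\le2\eta .\tag{4}
$$

**Step 3: Every slice is represented by a test.** Fix $\theta\in\mathbb B^d$ and a one-Lipschitz function $F$ with $F(0)=0$. Take the coordinates of $\theta$ along the final list, pad them with zeros, and choose $\alpha\in\mathcal U$ within $\eta$ of this vector. In every round,

$$
\|\theta-Q_t\theta-\theta_t(\alpha)\|_2\le\eta .
$$

Choose $f\in\mathcal G$ within $\eta$ of $F$ on $[-1,1]$. Each of these two approximations costs at most $2\eta$ when integrated against $\mu^{\pi_t}-\nu$. Together with (4), they give

$$
\int F(\langle\theta,z\rangle)\,d(\mu^{\widehat\pi}-\nu)(z)\le\frac1T\sum_tg_t(\alpha,f)+6\eta .
$$

By Kantorovich duality,

$$
\mathbf{MSW}(\mu^{\widehat\pi},\nu)\le\max_{\alpha,f}\frac1T\sum_tg_t(\alpha,f)+6\eta .\tag{5}
$$

**Step 4: Replace the maximum by an average.** With its standard step size, Hedge has regret at most $6\sqrt{(T/2)\ln(|\mathcal U||\mathcal G|)}\le\eta T$ on every sequence of payoffs in $[-3,3]$. The computed payoffs are within $\eta$ of the true ones, so

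$$
\max_{\alpha,f}\frac1T\sum_tg_t(\alpha,f)\le\frac1T\sum_t\mathbb E_{p_t}g_t+3\eta .\tag{6}
$$

**Step 5: Each response is nearly optimal.** We have $\operatorname{tr}M_t\le1$ and $|U_t(z)-U_t(z')|\le\|z-z'\|_{M_t}$. Any history-dependent policy $\pi$ is also a policy of the augmented MDP, in which $\pi_t$ is optimal. Two applications of Lemma A.2 give

$$
\mathbb E^{\pi_t}U_t(Z)\le\mathbb E^{\pi_t}U_t(\widehat Z)+3\eta\le\mathbb E^{\pi}U_t(\widehat Z)+3\eta\le\mathbb E^{\pi}U_t(Z)+6\eta .
$$

The function $U_t$ is an average of one-Lipschitz functions of slices in $\mathbb B^d$. Therefore

$$
\mathbb E_{p_t}g_t=\int U_t\,d(\mu^{\pi_t}-\nu)\le\mathbf{MSW}(\mu^\pi,\nu)+6\eta .\tag{7}
$$

Combining (5), (6) and (7) gives, for every policy $\pi$,

$$
\boxed{\ \mathbf{MSW}(\mu^{\widehat\pi},\nu)\le\mathbf{MSW}(\mu^\pi,\nu)+15\eta=\mathbf{MSW}(\mu^\pi,\nu)+\varepsilon .\ }
$$

**Step 6: Cost.** There are $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ tests and $T=O(\varepsilon^{-4}\log(1/\varepsilon))$ rounds. The augmented MDP has $S\cdot2^{O(\varepsilon^{-2})}$ states.

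To compute a payoff, round each one-step projection $\langle\theta_t(\alpha),\phi\rangle$ to a multiple of $\eta$. Then propagate the law of the unnormalized running sum, which takes $O(H/\eta)$ values, through the augmented chain. The resulting error is at most $\eta$.

To compute $\Sigma_t$ exactly, propagate the zeroth, first and second moments of the partial return on each augmented state. All of these operations are polynomial in the size of the augmented MDP and in $d$, $N$ and $1/\eta$. The output uses $O(\varepsilon^{-2})+\log_2T=O(\varepsilon^{-2})$ bits. ∎

### D.2 Proof of Corollary 2

The expert is feasible in (1). Theorem 3 and the triangle inequality give

$$
\mathbf{MSW}(\mu^{\widehat\pi},\mu^E)\le2\,\mathbf{MSW}(\nu,\mu^E)+\varepsilon .
$$

For any law on the unit ball of a separable Hilbert space, the expected max-sliced $\mathbf W_1$ distance to its $N$-sample empirical law is at most $C/\sqrt N$, with $C$ universal (Boedihardjo, 2025). This proves the upper bound.

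For the lower bound, take one state, $H=d=1$, and two actions with features $\pm1$. The matching error is twice the error in the expert's action probability. The minimax expected error for estimating this Bernoulli parameter is $\Omega(N^{-1/2})$. ∎

### D.3 Proof of Proposition 1

**Step 1: Samples are demonstrations.** Take $S=q$, $H=4$ and $d=3q+1$. At each stage $j\le3$, the state $i_j$ is uniform in $[q]$, independently of the past, and the feature is $e_{(j,i_j)}$. At stage $4$, the action $a\in\{-1,1\}$ has feature $a\,e_0$. The expert plays the noisy planted label. Each planted sample is then a demonstration.

**Step 2: An imitator predicts the parity.** Let $\theta$ have entry $y_j(i)$ at coordinate $(j,i)$ and entry $1$ at coordinate $0$. Then $\langle\theta,Z\rangle$ is an average of four signs. Its distance to the integers is $0$ when $a=y_1(i_1)y_2(i_2)y_3(i_3)$, and $1/2$ otherwise.

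This distance is a one-Lipschitz function of the return, and its mean under the expert is $1/8$. A policy with error at most $1/16$ on the slice $\theta$ therefore plays the wrong parity with probability at most $3/8$. For Euclidean rewards, the same conclusion follows from error $\varepsilon=1/(16\sqrt d)$ on the slice $\theta/\sqrt d$.

**Step 3: Distinguish.** Such a policy agrees with a fresh planted label with probability at least $\frac58\cdot\frac34+\frac38\cdot\frac14=\frac9{16}$. Any policy agrees with a fresh uniform label with probability $1/2$.

Run the learner and its policy within their time bound, rejecting if the bound is exceeded, and test the policy on a sufficiently large constant number of held-out samples. This distinguishes the two cases with advantage above $1/2$. In both parts of the proposition it uses $O(q)$ samples and time $2^{o(q)}$, which contradicts **(X)**. ∎
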